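\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{open}{Open Question}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\NP}{\mathsf{NP}}

\begin{document}

\title{Fair Classification is Complete for Polynomial Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
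\maketitle

\begin{abstract}
Dwork, Hardt, Pitassi, Reingold and Zemel cast fair classification as a linear program with variables for every individual. They left open what can be done when the population is too large to list, and how to treat protected groups that overlap. We determine the complexity of these problems for populations described by circuits.
(1) With three outcomes, it is $\PSPACE$-complete to tell whether the best individually fair classifier has exponentially small loss or loss at least $1/8$. Unless $\PSPACE$ equals the polynomial hierarchy, there are therefore tasks with a nearly perfect fair classifier on which every small fair circuit has constant loss.
(2) For yes/no decisions, it is $\PSPACE$-complete to tell whether individual fairness is compatible with exact statistical parity or forces almost total disparity.
(3) Statistical parity alone becomes $\PSPACE$-complete once there are three overlapping protected attributes.

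The same construction shows that it is $\PSPACE$-hard to approximate the cost of fair affirmative action, and to decide whether a task has a differentially private solution. For explicitly listed populations it gives an unconditional lower bound on parallel time, which also applies to approximating packing linear programs.
\end{abstract}

\section{Introduction}

We ask how much computation fairness requires. Consider a lender that must decide which of three offers to show each visitor to its web site. A regulator publishes a program that says how similar any two visitors are, and the lender has a program that says what each offer is worth for each visitor. Without a fairness requirement the problem is trivial, since the lender can evaluate three numbers and pick the best. Now require, following Dwork, Hardt, Pitassi, Reingold and Zemel~\cite{DHPRZ}, that similar visitors see similar distributions over offers. The best rule is then the solution of a linear program, the \emph{Fairness LP}. Its size is polynomial in the number of possible visitors, and so exponential in the length of a visitor's record.

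Dwork et al.\ asked for more efficient methods on very large instances, and gave one for a particular loss in bounded doubling dimension. They also posed the problem of protected groups that overlap, remarking that disjoint groups seem easier. Much of the later literature obtains efficient algorithms by weakening the definition or by restricting the classifier. One might hope that this is only a matter of search, so that a good fair classifier always has a short description and a strong enough solver would find it.

We show that this hope fails unless $\PSPACE$ collapses to the polynomial hierarchy $\PH$. Fairness constraints can carry out an arbitrary polynomial-space computation, and its result shows in even a crude approximation to the optimum.

\subsection{Our Results}

An instance is \emph{succinct} if individuals are strings, and the metric, the loss and group membership are computed by given circuits. Below, $k$ is a parameter given in unary.

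\paragraph{Individual fairness versus statistical parity.}
Suppose that a vendor must select among qualified individuals. It is $\PSPACE$-complete to distinguish two extremes (Theorem~\ref{thm:parity}). In one, some selection treats similar individuals identically and accepts all protected groups at exactly the same rate. In the other, every individually fair selection has demographics at statistical distance at least $1-2^{-k}$ from those of the population. The second case holds even if the chances of similar individuals may differ by a factor of $2^k$.

\paragraph{Overlapping groups.}
Now drop individual fairness. For one protected attribute, whose groups are disjoint, the least achievable disparity can be estimated with an $\NP$ oracle. For three attributes it is $\PSPACE$-complete to distinguish disparity $0$ from disparity nearly $1/3$ (Theorem~\ref{thm:overlap}). This makes precise the remark that disjoint groups are easier.

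\paragraph{The Fairness LP.}
With three outcomes and no group constraints, it is $\PSPACE$-complete to distinguish optimal loss at most $2^{-k}$ from optimal loss at least $1/8$ (Theorem~\ref{thm:lp}). A constant gap remains when the metric is the Euclidean distance between feature vectors. It follows that good fair classifiers need not have small circuits, even with oracle gates from $\PH$, unless $\PSPACE=\PH$ (Corollary~\ref{cor:circuits}).

\paragraph{Fair affirmative action.}
The Lipschitz-constrained Earthmover program of~\cite{DHPRZ} is $\PSPACE$-hard to approximate within any constant below $9/8$. Three groups can be moved onto a common target at $4/3$ times the optimal cost, by using one of them as the target. Estimating the optimal cost within any smaller constant is $\PSPACE$-hard (Section~\ref{sec:aa}).

\paragraph{Privacy.}
For every fixed $\epsilon>0$, it is $\PSPACE$-hard to tell whether a task with efficiently checkable answers has an $\epsilon$-differentially private solution that almost always succeeds, or only ones that almost always fail (Corollary~\ref{cor:dp}).

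\paragraph{An unconditional lower bound.}
On a listed population of $M$ individuals, quasipolynomial-size circuits that approximate the Fairness LP need depth $(\log M)^{\Omega(1)}$, even with parity gates (Theorem~\ref{thm:depth}). The same holds for any constant-factor approximation of packing linear programs. The polylogarithmic running time of the parallel algorithm of Luby and Nisan~\cite{LN} is thus necessary, up to the exponent.

\subsection{Discussion: The Construction}

All of these results come from one population. The interactive proof for $\PSPACE$~\cite{LFKN,Sha,She} passes through claims of the form ``the polynomial $f_i$ has value $v$ at the point $r$.'' We make each claim a protected group, and each possible message of the prover a cluster of similar individuals.

The difficulty is that parity asks for the \emph{uniform} distribution on groups, while an honest prover makes only \emph{true} claims. We therefore give a cluster members in the claims that its message assumes, and also in all the claims that its message rules out. The correct messages then meet every true claim once, as an assumption, and every false claim once, as an exclusion. This is exact parity, and it can be required without knowing which claims are true. If the statement being proved is false, a single statistic separates every qualified cluster from the population. Taking products turns this small separation into an almost complete one.

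\subsection{Related Work}

The closest hardness results for individual fairness are cryptographic. Rothblum and Yona~\cite{RY} give a task on which a perfectly fair and accurate linear classifier exists, but no efficient learner can safely output it. Kim, Reingold and Rothblum~\cite{KRR} prove hardness of their relaxed notion from one-way functions. For overlapping groups, Kearns et al.~\cite{KNRW} and H\'ebert-Johnson et al.~\cite{HKRR} tie the problem to agnostic learning. These computational barriers disappear if $\mathsf{P}=\NP$. Xu and Strohmer~\cite{XS} study analytically when individual fairness and parity are compatible. In privacy, Gaboardi, Nissim and Purser~\cite{GNP} classify the problem of verifying a given mechanism, whereas we ask whether one exists. In optimal transport, barycenters of a growing number of measures are $\NP$-hard to compute~\cite{AB}, and transport costs from a product distribution are $\#\mathsf{P}$-hard to compute to high precision~\cite{TSKN}.

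Exact problems routinely become harder on succinct inputs~\cite{PY}, but approximate ones often stay within $\PH$. Examples are the statistical distance between samplable distributions~\cite{SV} and the value of a succinct zero-sum game~\cite{FIKU}. Condon et al.~\cite{CFLS} used proof systems to show $\PSPACE$-hardness of approximation, for problems with explicit alternation.

Two results are closest to ours in substance. First, approximating the no-signaling value of a two-prover game, which is a succinct linear program, is $\PSPACE$-complete~\cite{IKM,Ito}. Its constraints equate unknown marginals with one another. Our applications need every marginal to be prescribed, three constraints per variable, and an exponential gap. Second, Liu~\cite{Liu} recently proved $\mathsf{qq}\text{-}\mathsf{QAM}=\mathsf{QIP}(2)=\PSPACE$. By~\cite{KLN}, it is therefore $\PSPACE$-complete to decide whether a quantum channel has an output close to the maximally mixed state. Theorem~\ref{thm:parity} establishes hardness of a classical, combinatorial special case of that problem, and we claim no new consequence for quantum proofs.

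Lower bounds for approximating packing programs are known in the distributed setting~\cite{KMW}. They rest on locality and do not apply to circuits.

\section{Formulation of the Problem}

Let $V$ be a finite set of individuals and $A$ a finite set of outcomes. Let $d$ be a metric on $V$, where distinct individuals may be at distance zero, and let $L\colon V\times A\to[0,1]$ be a loss function. For distributions $\mu,\nu$ on $A$ put
\[
D_\tv(\mu,\nu)=\tfrac12\sum_{a}|\mu(a)-\nu(a)|,\qquad
D_\infty(\mu,\nu)=\max_a\Big|\ln\frac{\mu(a)}{\nu(a)}\Big|.
\]

\begin{definition}[Fairness LP~\cite{DHPRZ}]
Let $D\in\{D_\tv,D_\infty\}$. A mapping $\{\mu_x\}_{x\in V}$ from individuals to distributions on $A$ is \emph{Lipschitz} if $D(\mu_x,\mu_y)\le d(x,y)$ for all $x,y$. For an instance $\cI=(V,A,d,L)$, we write $\opt(\cI)$ for the minimum of $\E_{x\in V}\E_{a\sim\mu_x}L(x,a)$ over Lipschitz mappings.
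\end{definition}

We take $D=D_\tv$ unless we say otherwise. In a \emph{succinct} instance, sets such as $V$ are Cartesian products of explicitly listed sets, and functions and subsets are given by Boolean circuits. In particular, the population is easy to sample. Hardness is always under deterministic polynomial-time many-one reductions.

\subsection{Selections and Parity}

A \emph{protected attribute} is a map $\alpha\colon V\to\Gamma$, and its \emph{groups} are the sets $\alpha^{-1}(\gamma)$ for $\gamma\in\Gamma$. All attributes in this paper are \emph{balanced}, meaning that their groups have equal size. Some individuals are designated as \emph{qualified}.

\begin{definition}[Disparity]
A \emph{selection} is a nonzero function $p\colon V\to[0,1]$ that vanishes on unqualified individuals. Its \emph{disparity} for $\alpha$ is the statistical distance between the uniform distribution on $\Gamma$ and the distribution of $\alpha(x)$, where $x$ is drawn with probability proportional to $p(x)$.
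\end{definition}

We think of $p(x)$ as the probability of accepting $x$. The disparity is zero exactly when all groups are accepted at the same rate, which is statistical parity. To combine this with individual fairness we need only the simplest kind of metric.

\begin{definition}[Clustered population]
A \emph{clustered population} consists of a set $V=C\times K$, a balanced attribute $\alpha\colon V\to\Gamma$, and a set $Q\subseteq C$. The \emph{cluster} $c$ is the set $\{c\}\times K$, and its members are qualified if $c\in Q$. Two individuals are at distance $0$ if they share a cluster, and at distance $1$ otherwise.
\end{definition}

Here a selection is Lipschitz if and only if it is constant on each cluster.

\paragraph{Powers.}
The $N$-th \emph{power} of a population has $N$-tuples of individuals as its individuals. Attributes and clusters are taken coordinatewise, and a tuple is qualified if all of its coordinates are. We analyze powers with Hoeffding's inequality.

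\begin{fact}\label{fac:hoeffding}
The average of $N$ independent random variables with values in $[-R,R]$ exceeds its mean by $\delta$ or more with probability at most $\exp(-N\delta^2/(2R^2))$. The same bound holds for deviations below the mean.
\end{fact}

\subsection{Polynomial Space Suffices}

Our upper bounds follow the route that Ito~\cite{Ito} took for no-signaling games. Consider a system $P\xi\le b$, $P'\xi\ge b'$, $\xi\ge0$ with nonnegative coefficients. Young's algorithm~\cite{You} either correctly reports that it is infeasible, or finds $\xi\ge0$ with $P\xi\le(1+\epsilon)b$ and $P'\xi\ge b'$. It uses polynomially many processors, and parallel time polynomial in $1/\epsilon$ and the logarithm of the input size. On a succinct system it can therefore be simulated in space polynomial in $1/\epsilon$ and the length of the description~\cite{Bor}.

\begin{proposition}\label{pro:upper}
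The following can be done in polynomial space on succinct instances.
\begin{enumerate}
\item Distinguish the case that some selection has disparity $0$ for all given attributes from the case that every selection has disparity above $1/10$ for one of them. The same holds for Lipschitz selections in a clustered population.
\item Approximate $\opt(\cI)$ within any fixed additive error, when $|A|=3$ and distinct individuals are at distance $1/2$ or $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, give each qualified individual a nonnegative weight. In the clustered case use one variable per cluster. Require total weight at least $1$, and weight at most $1/|\Gamma|$ in each group of an attribute with range $\Gamma$. This system is feasible exactly when parity is achievable. An approximate solution, once normalized, has disparity at most $\epsilon$.

For the second part, use variables $\xi_x(a)$. Require $\xi_x(A)\ge1$ for all $x$, loss at most $\theta\in[0,1]$, and
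\[
\xi_x(O)+\xi_y(A\setminus O)\le1+d(x,y)\qquad\text{for all }x\ne y\text{ and }O\subseteq A.
\]
This system is feasible if $\opt(\cI)\le\theta$. Normalizing an approximate solution only decreases its entries, and gives $D_\tv(\mu_x,\mu_y)\le d(x,y)+2\epsilon\le(1+4\epsilon)d(x,y)$. Mixing in a fixed distribution with weight $4\epsilon$ yields a Lipschitz mapping of loss at most $\theta+5\epsilon$. Now try all multiples of $\epsilon$ for $\theta$.
\end{proof}

\section{Individual Fairness versus Statistical Parity}\label{sec:parity}

In a clustered population, each requirement is easy by itself. Accepting everyone who is qualified satisfies the Lipschitz condition. Without that condition, the least disparity equals the fraction of groups that have no qualified member, which can be estimated by sampling with an $\NP$ oracle. In this section we impose both requirements.

\begin{theorem}\label{thm:parity}
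Given a succinct clustered population and $k\ge1$ in unary, it is $\PSPACE$-complete to distinguish the following cases.
\begin{enumerate}
\item Some $\{0,1\}$-valued Lipschitz selection has disparity $0$.
\item Every selection with $p(x)\le2^kp(y)$ for all $x,y$ in a common cluster has disparity at least $1-2^{-k}$.
\end{enumerate}
\end{theorem}

\subsection{Chains of polynomials}

We use Shen's arithmetization~\cite{She}, and include its proof because we need constant degree. Let $\F$ be a field with $q$ elements. For $r\in\F^n$, let $r^{j\to t}$ denote $r$ with its $j$-th coordinate replaced by $t$.

\begin{definition}[Chain]
A \emph{chain} of length $\ell$ is a sequence $f_0,\dots,f_\ell$ of $n$-variate polynomials over $\F$, of degree at most $3$ in each variable, such that $f_\ell$ is constant and
\begin{equation}\label{eq:chain}
f_i(r)=R_i\big(f_{i-1}(r^{j_i\to0}),\,f_{i-1}(r^{j_i\to1}),\,r_{j_i}\big)\qquad(1\le i\le\ell).
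\end{equation}
Here $j_i$ is a coordinate, and the \emph{rule} $R_i(v_0,v_1,t)$ is one of
\[
v_0v_1,\qquad v_0+v_1-v_0v_1,\qquad(1-t)v_0+tv_1.
\]
We call these the $\forall$ rule, the $\exists$ rule and the linear rule. The constant $f_\ell$ is the \emph{value} of the chain.
\end{definition}

\begin{lemma}\label{lem:chain}
Let $f_0$ have degree at most $3$ in each of its $n$ variables, and fix a quantifier for each variable. Then $f_0$ begins a chain of length $\ell=n(n+3)/2$ whose coordinates and rules depend only on the quantifiers. Its value is obtained from the table of $f_0$ on $\{0,1\}^n$ by eliminating the variables $n,n-1,\dots,1$, each with the rule of its quantifier.
\end{lemma}

\begin{proof}
For $j=n,\dots,1$, apply the linear rule in coordinates $1,\dots,j$, and then the rule of the $j$-th quantifier in coordinate $j$. The linear rule preserves the values on $\{0,1\}^n$. It makes the degree in its own coordinate at most $1$, and raises no other degree. Each quantifier rule is therefore applied to a multilinear polynomial. The result has degree at most $2$ in each variable, and depends only on the first $j-1$ variables.
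\end{proof}

Deciding the truth of a quantified 3CNF formula $\Phi$ is $\PSPACE$-complete. Replace the occurrences of each variable $z$ by new variables $z_1,z_2,\dots$, quantified existentially and innermost, and add the constraints $z=z_1$, $z_1=z_2$, and so on. Every variable now lies in at most three constraints. Let $f_0$ be the product of the multilinear extensions of the constraints. Lemma~\ref{lem:chain} gives \emph{the chain of $\Phi$}, whose value is $1$ if $\Phi$ is true and $0$ otherwise. The polynomial $f_0$ can be evaluated in polynomial time.

Throughout, $q$ is the least power of $4$ with
\begin{equation}\label{eq:q}
q\ge5(\ell+1).
\end{equation}

\subsection{A population of claims}

Fix a chain, and put $j_0=1$. The groups are indexed by \emph{claims},
\[
\Gamma=\{0,\dots,\ell\}\times\F^n\times\F.
\]
The claim $(i,r,v)$ has \emph{level} $i$, and is \emph{true} if $f_i(r)=v$. Levels are read modulo $\ell+1$. Let $\mathcal{G}$ be the set of the $q^4$ univariate polynomials of degree at most $3$, and put
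\[
C=\{0,\dots,\ell\}\times\F^{n-1}\times\mathcal{G}\times\F,\qquad K=\F\times\F.
\]
A cluster $c=(i,u,g,w)$ is qualified if $w=0$. For $t\in\F$, let $r_c(t)\in\F^n$ be obtained by inserting $t$ into $u$ at position $j_i$. When $i\ge1$, the cluster represents the guess that $f_{i-1}(r_c(t))=g(t)$ for all $t$. By~\eqref{eq:chain}, this guess determines $f_i$ on the same line. The clusters with $i=0$ join the two ends of the chain. Accordingly, define
\[
\big(\mathrm{in}_c(t),\,\mathrm{out}_c(t)\big)=
\begin{cases}
\big(g(t),\ R_i(g(0),g(1),t)\big)&i\ge1,\\[2pt]
\big(1,\ f_0(r_c(t))\big)&i=0.
\end{cases}
\]
The member $(t,s)\in K$ of the cluster $c$ belongs to the group
\begin{equation}\label{eq:alpha}
\alpha(c,(t,s))=
\begin{cases}
\big(i-1,\ r_c(t),\ \mathrm{in}_c(t)+w\big)&s=0,\\[2pt]
\big(i,\ r_c(t),\ \mathrm{out}_c(t)+s+w\big)&s\ne0.
\end{cases}
\end{equation}
To compute $\alpha$ one evaluates only the rules and $f_0$.

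This attribute is balanced. Indeed, take a uniformly random individual. The level $i-\one[s=0]$ is uniform. Given $i$ and $s$, the point $r_c(t)$ is uniform. Given everything but $w$, the last coordinate is uniform. Each group therefore has $|C||K|/|\Gamma|=q^5$ members.

\begin{definition}
A \emph{tiling} of a clustered population is a set $W\subseteq Q$ such that $W\times K$ contains exactly one member of every group.
\end{definition}

\begin{lemma}\label{lem:base}
If the chain has value $1$, then this population has a tiling. Otherwise there is a function $\psi\colon\Gamma\to[-1,1]$ such that
\begin{equation}\label{eq:psi}
\E_{\gamma\in\Gamma}\psi(\gamma)\le-q^{-2}\qquad\text{and}\qquad
\sum_{\kappa\in K}\psi(\alpha(c,\kappa))\ge0\quad\text{for every }c\in Q.
\end{equation}
\end{lemma}

\begin{proof}
Call a qualified cluster $c=(i,u,g,0)$ with $i\ge1$ \emph{correct} if $g$ is the polynomial $t\mapsto f_{i-1}(r_c(t))$. There is exactly one correct cluster for each $i\ge1$ and $u$, and by~\eqref{eq:chain} it satisfies
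\begin{equation}\label{eq:correct}
\mathrm{in}_c(t)=f_{i-1}(r_c(t)),\qquad\mathrm{out}_c(t)=f_i(r_c(t)).
\end{equation}

Suppose that the value is $1$. Then the clusters with $i=0$ also satisfy~\eqref{eq:correct}, because $f_{-1}=f_\ell=1$. Let $W$ consist of the correct clusters and the clusters $(0,u,0,0)$. Fix a level $i$ and a point $r$. Exactly one cluster of $W$ with index $i+1$ has a line through $r$, and it has one member in the true claim $(i,r,f_i(r))$. Exactly one cluster of $W$ with index $i$ has a line through $r$, and it has one member in each false claim $(i,r,f_i(r)+s)$, $s\ne0$. No other member of $W\times K$ has level $i$ and point $r$. Hence $W$ is a tiling.

Suppose now that the value is not $1$, and put
\[
\psi(i,r,v)=\frac4{q^2}+\frac1q\,\one[i\ne0]-\one[f_i(r)=v].
\]
A $1/q$ fraction of all claims are true. So by~\eqref{eq:q},
\[
\E_{\gamma\in\Gamma}\psi(\gamma)=\frac4{q^2}-\frac1{q(\ell+1)}\le-\frac1{q^2}.
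\]
Let $c$ be a qualified cluster with index $i$. If $i=0$, its members lie in claims $(\ell,r,1)$ and $(0,r,f_0(r)+s)$ with $s\ne0$. All of these are false, so $\psi$ is positive on them.

Let $i\ge1$. We show that at most $q+3$ members of $c$ lie in true claims. If $c$ is correct, then by~\eqref{eq:correct} exactly the $q$ members with $s=0$ do. Otherwise at most $3$ members with $s=0$ do, because distinct polynomials of degree at most $3$ agree in at most $3$ points. In addition, for each $t$ at most one $s\ne0$ gives a true claim. This proves the bound. The cluster has $q^2$ members, and the $q(q-1)$ members with $s\ne0$ have level $i\ne0$. Therefore
\[
\sum_{\kappa\in K}\psi(\alpha(c,\kappa))\ge4+(q-1)-(q+3)=0.\qedhere
\]
\end{proof}

\subsection{Amplifying the gap}

\begin{definition}
A clustered population is \emph{$\eta$-concentrated} if there is a set $B\subseteq\Gamma$ with $|B|\le\eta|\Gamma|$ such that every qualified cluster has at most $\eta|K|$ members in groups outside $B$.
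\end{definition}

\begin{lemma}\label{lem:amplified}
Given $\Phi$, and $k$ in unary, one can construct in polynomial time a succinct clustered population that has a tiling if $\Phi$ is true, and is $2^{-k}$-concentrated if $\Phi$ is false.
\end{lemma}

\begin{proof}
Take the $N$-th power of the population built from the chain of $\Phi$, with $N=8kq^4$. If $W$ is a tiling, then so is $W^N$. If $\Phi$ is false, let $B$ be the set of tuples in $\Gamma^N$ on which the average of $\psi$ is at least $-q^{-2}/2$. For a uniform tuple, this average has mean at most $-q^{-2}$. For a uniform member of a fixed qualified cluster, it has mean at least $0$. In both cases the coordinates are independent. By Fact~\ref{fac:hoeffding}, both exceptional probabilities are at most $\exp(-N/(8q^4))\le2^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Membership in $\PSPACE$ is Proposition~\ref{pro:upper}. For hardness, apply Lemma~\ref{lem:amplified} with concentration parameter $\eta=2^{-2k-1}$. If $W$ is a tiling, the indicator of $W\times K$ is a selection as in the first case. Suppose instead that the population is $\eta$-concentrated, and let $p$ be as in the second case. In each cluster, the members in groups outside $B$ carry at most a $2^k\eta$ fraction of the weight of $p$. The disparity is thus at least $1-2^k\eta-\eta\ge1-2^{-k}$.
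\end{proof}

\subsection{Connection to Differential Privacy}

Let databases be sets of records. As observed in~\cite{DHPRZ}, a mechanism is $\epsilon$-differentially private~\cite{DMNS} exactly when it is Lipschitz for $D_\infty$ and $d(x,y)=\epsilon|x\triangle y|$. A \emph{task} is given by two circuits. The first maps an index $\gamma$ to the list of records of a database $x_\gamma$. The second decides whether an output is correct for $x_\gamma$.

\begin{corollary}\label{cor:dp}
Fix a rational $\epsilon>0$. Given a task and $k\ge2$ in unary, it is $\PSPACE$-hard to distinguish the following cases.
\begin{enumerate}
\item Some $\epsilon$-differentially private mechanism is correct with probability at least $1-2^{-k}$ on every $x_\gamma$.
\item Every $\epsilon$-differentially private mechanism is correct with probability at most $2^{-k}$ on a uniformly random $x_\gamma$.
\end{enumerate}
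\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:amplified} with $\eta$ so small that $\eta+e^{2\epsilon}\sqrt\eta\le2^{-k}$. Put $Z=|\Gamma|/|K|$, and choose an integer $m$ with
\[
Z/\sqrt\eta\le e^{\epsilon m}\le e^{2\epsilon}Z/\sqrt\eta.
\]
This $m$ is polynomially bounded. Records are pairs in $\{1,\dots,m\}\times\Gamma$, and $x_\gamma=\{1,\dots,m\}\times\{\gamma\}$. An output is correct for $x_\gamma$ if it is a qualified cluster with a member in the group $\gamma$.

Suppose that $W$ is a tiling, so that $|W|=Z$. We use the exponential mechanism~\cite{MT} with range $W$. On a database $x$, it outputs $c\in W$ with probability proportional to $e^{\epsilon\sigma(x,c)}$, where $\sigma(x,c)$ counts the records of $x$ whose group meets $c$. Adding a record multiplies each weight, and hence also their sum, by a factor in $[1,e^\epsilon]$. So the mechanism is $\epsilon$-differentially private. On $x_\gamma$ it fails with probability at most $Ze^{-\epsilon m}\le\sqrt\eta$.

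Suppose that the population is $\eta$-concentrated. We use a packing argument as in~\cite{HT}. Any private mechanism satisfies $\mu_{x_\gamma}(c)\le e^{\epsilon m}\mu_\emptyset(c)$, and each output is correct for at most $\eta|K|$ indices outside $B$. The average success probability is therefore at most
\[
\eta+e^{\epsilon m}\,\frac{\eta|K|}{|\Gamma|}\le\eta+e^{2\epsilon}\sqrt\eta.\qedhere
\]
\end{proof}

\section{Overlapping Groups}\label{sec:overlap}

We now remove the metric. Let $X$ be a population with a set of qualified individuals and three balanced attributes $\alpha_j\colon X\to\Gamma_j$. Each individual then lies in three protected groups.

\begin{definition}
A \emph{transversal} is a set of qualified individuals that contains exactly one member of every group of every attribute. An \emph{$\eta$-cover} is a triple of sets $B_j\subseteq\Gamma_j$ with $|B_j|\le\eta|\Gamma_j|$, such that every qualified $x$ has $\alpha_j(x)\in B_j$ for some $j$.
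\end{definition}

\begin{theorem}\label{thm:overlap}
Given $\Phi$, and $k\ge4$ in unary, one can construct in polynomial time a succinct population with three balanced attributes that has a transversal if $\Phi$ is true, and a $2^{-k}$-cover if $\Phi$ is false.

Consequently, it is $\PSPACE$-complete to distinguish whether some selection has disparity $0$ for all three attributes, or every selection has disparity at least $1/3-2^{-k}$ for one of them.
\end{theorem}

\begin{proof}
Start from the population of Lemma~\ref{lem:base}. We use two attributes to force the members of a cluster to be treated alike. The device is the ring from the classical reduction to three-dimensional matching~\cite{GJ}. Identify $K$ with $\{1,\dots,q^2\}$, read cyclically, and let
\[
X=C\times K\times\{0,\dots,q^5-1\}\times\Gamma.
\]
The individual $x=(c,\kappa,z,\gamma)$ has attributes
\[
\alpha_1(x)=(c,\kappa),\qquad\alpha_2(x)=(c,\kappa+\one[z\ne0]),\qquad\alpha_3(x)=(z,\gamma).
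\]
Each attribute is balanced and has $|C||K|=q^5|\Gamma|$ groups. Every individual with $z\ne0$ is qualified. An individual with $z=0$ is qualified if $c\in Q$ and $\gamma=\alpha(c,\kappa)$.

Suppose that $\Phi$ is true, and let $W$ be a tiling. For $c\in W$ and $\kappa\in K$, choose the individual $(c,\kappa,0,\alpha(c,\kappa))$. These individuals use every group $(0,\gamma)$ of $\alpha_3$ once. There remain $(q^5-1)|\Gamma|$ pairs $(c,\kappa)$ with $c\notin W$, and equally many pairs $(z,\gamma)$ with $z\ne0$. Match them arbitrarily, and choose the resulting individuals. Now every group of $\alpha_1$ and of $\alpha_3$ is used once. So is every group of $\alpha_2$, since for a given $c$ either no $\kappa$ is shifted or all are. We have found a transversal.

Suppose that $\Phi$ is false, and let $\psi$ satisfy~\eqref{eq:psi}. Define functions $\psi_j\colon\Gamma_j\to[-q^2,q^2]$ by
\[
\psi_1(c,\kappa)=-\sum_{\kappa'=1}^{\kappa}\psi(\alpha(c,\kappa')),\qquad
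\psi_2(c,\kappa+1)=-\psi_1(c,\kappa),\qquad
\psi_3(z,\gamma)=\one[z=0]\,\psi(\gamma),
\]
where $1\le\kappa\le q^2$. The means of $\psi_1$ and $\psi_2$ cancel, so
\begin{equation}\label{eq:means}
\E\psi_1+\E\psi_2+\E\psi_3\le-q^{-7}.
\end{equation}
On the other hand, every qualified $x$ satisfies
\begin{equation}\label{eq:pointwise}
\psi_1(\alpha_1(x))+\psi_2(\alpha_2(x))+\psi_3(\alpha_3(x))\ge0.
\end{equation}
If $z\ne0$, the sum is $0$ by definition. If $z=0$, it equals $\psi_1(c,\kappa)-\psi_1(c,\kappa-1)+\psi(\alpha(c,\kappa))$. This is $0$ for $\kappa\ge2$. For $\kappa=1$, whose predecessor is $q^2$, it is $\sum_{\kappa'\in K}\psi(\alpha(c,\kappa'))$, which is nonnegative by~\eqref{eq:psi}.

Now take the $N$-th power, with $N=18kq^{18}$. The power of a transversal is a transversal. If $\Phi$ is false, let $B_j$ be the set of tuples in $\Gamma_j^N$ on which the average of $\psi_j$ is at least $\E\psi_j+q^{-7}/3$. By~\eqref{eq:means} and~\eqref{eq:pointwise}, every qualified tuple has its $j$-th attribute in $B_j$ for some $j$. By Fact~\ref{fac:hoeffding}, each $B_j$ has density at most $\exp(-N/(18q^{18}))\le2^{-k}$.

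For the last statement, the indicator of a transversal has disparity $0$. Given a $2^{-k}$-cover, every selection puts at least a third of its weight on the groups of some $B_j$. Membership in $\PSPACE$ is Proposition~\ref{pro:upper}.
\end{proof}

\section{The Fairness LP with Three Outcomes}\label{sec:lp}

We turn to the original program, which has no group constraints. In Section~\ref{sec:overlap} the vendor looked for a transversal. Here it will in effect look for a cover.

\begin{theorem}\label{thm:lp}
Consider succinct instances with three outcomes and losses in $\{0,1\}$, and let $k\ge10$ be given in unary.
\begin{enumerate}
\item For $D_\tv$, with distances in $\{1/2,1\}$, it is $\PSPACE$-complete to distinguish $\opt(\cI)\le2^{-k}$ from $\opt(\cI)\ge1/8$.
\item For $D_\tv$, with $d$ the Euclidean distance between feature vectors computed by a circuit, it is $\PSPACE$-hard to distinguish $\opt(\cI)\le2^{-k}$ from $\opt(\cI)\ge1/30$.
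\item For $D_\infty$, with distances in $\{\rho,2\rho\}$ for an integer $3\le\rho\le k/3$, it is $\PSPACE$-hard to distinguish $\opt(\cI)\le2e^{-2\rho}$ from $\opt(\cI)\ge e^{-\rho}/4$.
\end{enumerate}
\end{theorem}

Let $X$ be the population of Theorem~\ref{thm:overlap}, and put $\eta=2^{-k}$,
\[
V=\{0,1,2,3\}\times X,\qquad A=\{1,2,3\}.
\]
We call $(0,x)$ a \emph{hub}, and $(j,y)$ with $j\ge1$ a \emph{terminal}. They are \emph{neighbors} if $x$ is qualified and $\alpha_j(x)=\alpha_j(y)$. Hubs always have loss $0$. In the first two parts of the theorem, the terminal $(j,y)$ has loss $\one[a\ne j]$ on outcome $a$.

\begin{lemma}\label{lem:lower}
Suppose that $X$ has a transversal. If a mapping satisfies $\mu_{(j,y)}(j)\le\mu_{(0,x)}(j)+\delta$ for all neighbors, then its loss is at least $(2-3\delta)/4$.
\end{lemma}

\begin{proof}
Draw $x$ uniformly from the transversal, and draw $y_j$ uniformly from the group of $x$ under $\alpha_j$. Each $y_j$ is uniform in $X$. The loss is therefore
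\[
\frac14\,\E\sum_{j=1}^3\big(1-\mu_{(j,y_j)}(j)\big)\ge\frac14\,\E\sum_{j=1}^3\big(1-\delta-\mu_{(0,x)}(j)\big)=\frac{2-3\delta}4.\qedhere
\]
\end{proof}

When $X$ has an $\eta$-cover, we call the terminal $(j,y)$ \emph{covered} if $\alpha_j(y)\in B_j$. For qualified $x$, we let $j(x)$ be the least $j$ with $\alpha_j(x)\in B_j$. Thus every uncovered neighbor $(j,y)$ of $(0,x)$ has $j\ne j(x)$.

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
In each part we show that a transversal forces large loss, and that a cover allows small loss.

\emph{Part 1.} Put neighbors at distance $1/2$, and all other distinct pairs at distance $1$. This is a metric. If there is a transversal, Lemma~\ref{lem:lower} gives $\opt(\cI)\ge1/8$.

If there is a cover, give an uncovered terminal $(j,y)$ the outcome $j$. Give a qualified hub $(0,x)$ the uniform distribution on $A\setminus\{j(x)\}$, and give everyone else the uniform distribution on $A$. A hub is then at statistical distance $1/2$ from its uncovered neighbors and $1/3$ from its covered ones. The mapping is Lipschitz, and only covered terminals incur loss. So $\opt(\cI)\le\eta$. Membership in $\PSPACE$ is Proposition~\ref{pro:upper}.

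\emph{Part 2.} Assign to each group $(j,\gamma)$ a unit vector $e_{j,\gamma}$ as follows. Regard the name of the group, a string of $b$ bits, as a polynomial of degree less than $b$ over a field of size $P$, where $P$ is a power of $4$. Let $e_{j,\gamma}\in\mathbb{R}^{P^2}$ be the indicator vector of its graph, divided by $\sqrt P$. Distinct groups get vectors with inner product in $[0,b/P]$. The feature vectors are
\[
(j,y)\mapsto\tfrac34\,e_{j,\alpha_j(y)},\qquad
(0,x)\mapsto\tfrac14\sum_{j=1}^3e_{j,\alpha_j(x)}\quad\text{for qualified }x,
\]
and unqualified hubs are placed at the origin. Take $P$ to be a large enough constant multiple of $b$. Then every distance is within $0.005$ of the value it would have if the vectors $e_{j,\gamma}$ were orthonormal. Neighbors are at distance at most $\sqrt6/4+0.005<0.62$. So if there is a transversal, Lemma~\ref{lem:lower} gives $\opt(\cI)\ge0.035>1/30$.

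If there is a cover, use the mapping of Part 1 with one change: a qualified hub gives probability $1/5$ to $j(x)$ and $2/5$ to each other outcome. The loss is still at most $\eta$. Individuals with equal feature vectors get equal distributions. The following table covers all other pairs, and shows that the mapping is Lipschitz.
\begin{center}
\begin{tabular}{lcc}
Pair & Distance if orthonormal & $D_\tv$ at most\\ \hline
qualified hub, neighbor & $\sqrt6/4>0.61$ & $3/5$\\
qualified hub, other terminal & $\sqrt{12}/4>0.86$ & $4/5$\\
two qualified hubs & at least $\sqrt2/4>0.35$ & $1/5$\\
two terminals & $\sqrt{18}/4>1.06$ & $1$\\
origin, terminal & $3/4$ & $2/3$\\
origin, qualified hub & $\sqrt3/4>0.43$ & $2/15$
\end{tabular}
\end{center}

\emph{Part 3.} Put neighbors at distance $\rho$, and all other distinct pairs at distance $2\rho$. Let the terminal $(j,y)$ now have loss $\one[a=j]$. For neighbors, the Lipschitz condition gives $\mu_{(j,y)}(j)\ge e^{-\rho}\mu_{(0,x)}(j)$. If there is a transversal, averaging as in Lemma~\ref{lem:lower} gives $\opt(\cI)\ge e^{-\rho}/4$.

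If there is a cover, let an uncovered terminal $(j,y)$ give probability $e^{-2\rho}$ to $j$ and split the rest evenly. Let a qualified hub give probability $e^{-\rho}$ to each outcome other than $j(x)$, and the rest to $j(x)$. Everyone else gets the uniform distribution. All probabilities are at least $e^{-2\rho}$, so the constraints at distance $2\rho$ hold. The only probability below $e^{-\rho}$ is the one that an uncovered terminal $(j,y)$ gives to $j$, and its neighbors give exactly $e^{-\rho}$ to $j$. So the constraints at distance $\rho$ hold as well. The loss is at most $e^{-2\rho}+\eta\le2e^{-2\rho}$.
\end{proof}

The theorem concerns the value of the program. It also limits the classifiers themselves, however they are found.

\begin{corollary}\label{cor:circuits}
Fix an oracle in $\PH$. Suppose that every instance as in Part 1 with $\opt(\cI)\le2^{-10}$ has a Lipschitz mapping of loss at most $1/10$ that is sampled by a randomized oracle circuit, of size polynomial in the description of $\cI$. Then $\PSPACE=\PH$.
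\end{corollary}

\begin{proof}
Given $\Phi$, build the instance of Part 1 with $k=10$, and guess a circuit. Its output probabilities and its loss can be estimated within $0.001$ in deterministic polynomial time with an oracle in $\PH$~\cite{Sto}. Check that the estimated loss is at most $0.101$. Check also, with a universal quantifier, that the estimated probabilities of neighbors differ by at most $0.502$ on every outcome. If $\Phi$ is false, some circuit passes by assumption. A circuit that passes has loss at most $0.102$, and satisfies the hypothesis of Lemma~\ref{lem:lower} with $\delta=0.504$. If $\Phi$ were true, its loss would be at least $0.122$. So the falsity of $\Phi$ can be decided in $\PH$.
\end{proof}

\section{Fair Affirmative Action}\label{sec:aa}

To obtain parity between two groups $S$ and $T$, Dwork et al.\ first map $S$ onto $T$ and then classify. The first step is the program
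\begin{align*}
d_{\EM+\mathrm{L}}(S,T)=\min\quad&\E_{x\in S}\E_{y\sim\mu_x}d(x,y)\\
\text{subject to}\quad&D_\tv(\mu_x,\mu_{x'})\le d(x,x')\quad\text{for all }x,x'\in S,\\
&D_\tv\big(\textstyle\E_{x\in S}\mu_x,\,U_T\big)\le\epsilon,
\end{align*}
where each $\mu_x$ is a distribution on $T$, and $U_T$ is uniform. With $\epsilon=0$ and without the Lipschitz constraints, this is the Earthmover distance $d_\EM(S,T)$, the least expected distance under a coupling. We identify a set with the uniform distribution on it.

\begin{theorem}
For every $\epsilon\ge0$, approximating $d_{\EM+\mathrm{L}}(S,T)$ on succinct instances within any constant factor below $9/8$ is $\PSPACE$-hard. This holds even when $|T|=3$ and $d_\EM(S,T)=1/2$.
\end{theorem}

\begin{proof}
Let $\cI$ be the instance in Part 1 of Theorem~\ref{thm:lp}, and identify $A$ with $\Z_3$. Let $S=\Z_3\times V$ and $T=A$. Each copy $\{\sigma\}\times V$ keeps the metric of $\cI$. Put
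\[
d\big((\sigma,v),a\big)=\tfrac12+\tfrac12L(v,a-\sigma),
\]
and put all remaining distinct pairs at distance $1$. All distances between distinct points are $1/2$ or $1$, so this is a metric.

A feasible solution restricts on each copy to a Lipschitz mapping for $\cI$, with its outcomes shifted by $\sigma$. Conversely, use an optimal mapping for $\cI$ on each copy, shifted by $\sigma$. The average outcome is then exactly uniform. Hence $d_{\EM+\mathrm{L}}(S,T)=\frac12+\frac12\opt(\cI)$, which is either at least $9/16$ or at most $1/2+2^{-k}$. Shifting an unconstrained mapping of loss zero in the same way shows that $d_\EM(S,T)=1/2$.
\end{proof}

With three disjoint groups, even the transport step without Lipschitz constraints is hard. The cheapest way to give the groups a common distribution costs
\[
\mathrm{cost}(S_1,S_2,S_3)=\min_{\nu}\ \frac13\sum_{j=1}^3d_\EM(S_j,\nu),
\]
where $\nu$ ranges over distributions on $V$. Sum the inequality $d_\EM(S_i,S_j)\le d_\EM(S_i,\nu)+d_\EM(S_j,\nu)$ over $i\ne j$. This shows that using a random one of the three groups as the target costs at most $4/3$ times the optimum in expectation.

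\begin{theorem}
Approximating $\mathrm{cost}(S_1,S_2,S_3)$ on succinct instances within any constant factor below $4/3$ is $\PSPACE$-hard.
\end{theorem}

\begin{proof}
Use the metric in Part 1 of Theorem~\ref{thm:lp}, and let $S_j=\{j\}\times X$. If $W$ is a transversal, let $\nu$ be uniform on $\{0\}\times W$. Moving each terminal to its unique neighbor in this set shows that the cost is at most $1/2$.

Suppose that there is an $\eta$-cover, and fix any $\nu$. Draw $v\sim\nu$, and then draw $v_j\in S_j$ according to an optimal coupling of $S_j$ with $\nu$. With probability at least $1-3\eta$, none of $v_1,v_2,v_3$ is covered. In that event no hub is a neighbor of all three. So if $v$ is a hub, then $\sum_jd(v,v_j)\ge\frac12+\frac12+1=2$. If $v$ is a terminal, it is at distance $1$ from at least two of the $v_j$, and the same bound holds. The cost is therefore at least $\frac23(1-3\eta)$.
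\end{proof}

\section{An Unconditional Bound for Listed Populations}

Suppose now that $d$ and $L$ are given as tables. The algorithm of Proposition~\ref{pro:upper} then runs in polylogarithmic parallel time, and we show that it cannot be made much shallower. In this section, circuits have NOT gates, and AND, OR and XOR gates of unbounded fan-in. We use the following theorem of Smolensky~\cite{Smo}, which builds on work of Razborov~\cite{Raz}.

\begin{fact}\label{fac:smolensky}
There is a constant $c_0>0$ such that any circuit of depth $h$ that decides whether the sum of $m$ input bits is divisible by $3$ has size at least $c_0\exp(c_0m^{1/(2h)})$.
\end{fact}

\begin{theorem}\label{thm:depth}
There is a constant $c>0$ such that circuits of size $2^{(\log M)^{O(1)}}$ for either of the following problems have depth at least $(\log M)^c$ for infinitely many $M$.
\begin{enumerate}
\item Distinguish $\opt(\cI)\le1/100$ from $\opt(\cI)\ge1/8$, for instances with $M$ individuals, three outcomes, and distances in $\{1/2,1\}$.
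\item Approximate, within any fixed constant factor, the size of a maximum fractional matching in a $3$-uniform hypergraph on $M$ vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y$ be a string of $2^n$ bits, indexed by $z\in\{0,1\}^n$. Since $q$ is a power of $4$, the field $\F$ has an element $\omega$ of multiplicative order $3$. Let $f_0$ be the multilinear extension of the table
\[
z\mapsto\omega^{y_z}=1+(\omega-1)y_z,
\]
and apply Lemma~\ref{lem:chain} with every quantifier equal to $\forall$. The value of the chain is $\prod_z\omega^{y_z}$. It equals $1$ exactly when $\sum_zy_z$ is divisible by $3$.

The proof of Theorem~\ref{thm:overlap} uses $\Phi$ only through Lemma~\ref{lem:base}, which holds for every chain. Run it on this chain with $k=n$. The resulting population $X$ has a transversal if $3$ divides $\sum_zy_z$, and a $2^{-n}$-cover otherwise. Since $q=O(n^2)$, we have $\log|X|=n^{O(1)}$.

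The set $X$ and its three attributes do not depend on $y$. Whether a fixed individual is qualified is either a constant or a conjunction of equations $f_0(r)=v$. As $\F$ has characteristic $2$, each coordinate of $f_0(r)$ in a basis over $\F_2$ is an affine function of $y$. So each qualification bit is an AND of XORs of the bits of $y$ and constants.

For the first problem, take the instance in Part 1 of Theorem~\ref{thm:lp}. For the second, take the hypergraph whose vertices are the groups, with an edge $\{\alpha_1(x),\alpha_2(x),\alpha_3(x)\}$ for each qualified $x$. Note that the edge determines $x$. A transversal gives a matching of size $M/3$, while a cover bounds every fractional matching by $2^{-n}M$.

In both problems, each input bit is determined by at most one qualification bit, and $\log M=n^{O(1)}$. A circuit of depth $h$ and quasipolynomial size therefore gives, for large $n$, a circuit of depth $h+O(1)$ and size $2^{n^{O(1)}}$ for divisibility by $3$ on $2^n$ bits. By Fact~\ref{fac:smolensky}, $2^{n/(2h+O(1))}\le n^{O(1)}$. Hence $h=\Omega(n/\log n)$, which is at least $(\log M)^c$ for an absolute constant $c>0$ and all large $n$.
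\end{proof}

\section{Discussion and Future Directions}

On populations described by programs, individual fairness with three outcomes, individual fairness with parity, and parity for three attributes are each as hard as any problem in polynomial space. Relaxations such as those of~\cite{RY,KRR} therefore do more than ease the search for a classifier. Without some relaxation or structural assumption, a small good classifier may not exist.

These are worst-case results. The parity problems also use attributes with exponentially many values, such as a full demographic profile. With only polynomially many groups, a feasible parity system has a solution of polynomial support, and the problem lies in $\NP$. Theorem~\ref{thm:lp} involves no protected groups. We close with two questions that we could not settle.

\subsection{Two outcomes and the Earthmover distance}

When $d\le1$, the largest bias between $S$ and $T$ of a Lipschitz mapping with two outcomes equals $d_\EM(S,T)$~\cite{DHPRZ}. Our hardness results do not cover this quantity. The ring in Section~\ref{sec:overlap} spends two attributes on keeping a cluster together, and needs a third to test it.

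\begin{open}
What is the complexity of approximating $d_\EM(S,T)$ within an additive constant, for samplable $S$ and $T$ and a metric $d\le1$ given by a circuit?
\end{open}

\subsection{Relaxing the Lipschitz constant}

Theorem~\ref{thm:parity} survives an exponential relaxation of individual fairness. By Lemma~\ref{lem:lower}, Part 1 of Theorem~\ref{thm:lp} keeps a constant gap only for relaxations by a constant factor below $4/3$.

\begin{open}
Does the Fairness LP remain $\PSPACE$-hard, with many outcomes, when the Lipschitz condition may be violated by an arbitrarily large constant factor?
\end{open}

\end{document}
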